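# Stable convergence of Newton-GMRES with quasi-conjugate-gradient backtracking to a non-stationary point

Claude

*Autonomous unpublished manuscript*

**Abstract**

An and Bai proved that their Newton-GMRES with quasi-conjugate-gradient backtracking (NGQCGB) method converges to a solution, provided that it does not break down and has a limit point with nonsingular Jacobian matrix. We show that without the last assumption even stationarity can fail, and that the failure is stable. We work in exact arithmetic, with forcing terms bounded below by an arbitrary positive constant. In every dimension \(n\ge3\) we construct a smooth mapping with \(\|F(x)\|=\|x\|\) for which the iterates converge, from an open set of initial guesses and at the rate \(1/k\), to a single non-stationary point. The same holds for every \(C^2\)-small perturbation of \(F\). This result requires an Armijo constant below \(1/2\) and a line search that does not stop appreciably short of the minimizer, such as the exact one. A second example, not claimed to be stable, needs neither requirement. On it, ordinary Newton-GMRES with backtracking converges from every initial guess, while NGQCGB fails from a proportion of distant initial guesses as close to one as desired.

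*MSC:* 65H10

*Keywords:* Systems of nonlinear equations; Inexact Newton method; GMRES; Global convergence; Non-stationary limit point

## 1. Introduction

Consider a system of nonlinear equations
\[
F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n,
\]
with merit function \(f_2(x)=\frac12\|F(x)\|^2\) and gradient \(g(x)=F'(x)^TF(x)\). The Newton-GMRES with backtracking (NGB) method computes an inexact Newton step by GMRES [13] and shortens it until the residual decreases sufficiently [8]. When the step is poor, many reductions may be needed. Bellavia and Morini [2] therefore limit their number and then turn to another strategy.

In the NGQCGB method of An and Bai [1], this other strategy works in the plane spanned by the previous step and the projection of \(g\) onto the Krylov subspace. It minimizes the linearized residual over the plane and searches along the resulting direction. The construction resembles the subspace form of the conjugate gradient method [14], and it was more robust than NGB in the tests of [1].

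The convergence theorem of [1] assumes a limit point with nonsingular Jacobian matrix. Since the safeguard uses gradient information, one may hope that \(\liminf\|g(x_k)\|=0\) holds without this assumption, at least for generic mappings and almost all initial guesses. One may also hope that the safeguard does no harm on systems that NGB always solves.

The known counterexamples do not decide these questions. Powell [11] showed that Newton's method with exact line searches can converge to a singular non-stationary point, and Byrd, Marazzi and Nocedal [5] analyzed this phenomenon. These are the results closest to ours. They concern the Newton direction, which the safeguard is meant to replace. Failures are also known for the Polak–Ribière method [12], the Gauss–Newton method [10] and the BFGS method [7,10]. In those constructions a single orbit is prescribed and a function is fitted to it.

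We answer both questions negatively when the forcing terms are bounded away from zero. Our main result, Theorem 4.1, gives for every \(n\ge3\) an open set of mappings and an open set of initial guesses for which NGQCGB converges to a non-stationary point. It assumes an Armijo constant below \(1/2\) and the step-length condition (5) below. The example is otherwise very favorable to the method:

- the merit function is \(\frac12\|x\|^2\), up to the perturbation;
- the Jacobian matrix is nonsingular at every iterate;
- GMRES always meets its tolerance in one step;
- the search plane almost contains the true gradient.

The limit solves \(F'(x)F(x)=0\), the simplest case of a GMRES breakdown on a singular system [4]. These are \(n\) equations in \(n\) unknowns, so a regular solution survives perturbations. The difficulty is to show that such an isolated point attracts an open set. The iterates oscillate along a null vector of the Jacobian matrix at the limit. The oscillation produces a slow drift, and the previous step steers this drift toward the limit. The resulting \(1/k\) approach within a cone resembles that of mappings tangent to the identity [9], although that theory is not used here.

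Theorem 5.1 answers the second question, for all backtracking factors. Its local mechanism is Powell's. What is new in it is that the safeguard leads the iteration into a trap that NGB always avoids.

Section 2 recalls the method. Section 3 constructs the main example, and Section 4 analyzes it. Section 5 gives the comparison with NGB, and Section 6 concludes.

## 2. Preliminaries

We write \(\|\cdot\|\) for the Euclidean norm, \(e_i\) for the \(i\)th unit vector, and \(N_t(x)\) for the closed ball with center \(x\) and radius \(t\). The symbols \(f_2\) and \(g\) refer to the mapping under consideration, and \(g_k=g(x_k)\). All computations are exact. We fix parameters
\[
0<\alpha<\beta<1,\qquad 0<\theta_l<\theta_u<1,\qquad 0<\eta_{\min}\le\eta_{\max}<1,
\]
and an integer \(N_b\ge0\). The examples depend on them. The lower bound \(\eta_{\min}\) is not imposed in [1]. It may be arbitrarily small.

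**Method 2.1** (*The NGQCGB method* [1]).

1. Choose \(x_0\) and put \(\Delta_{-1}=0\).
2. For \(k=0,1,\dots\), as long as \(F(x_k)\ne0\):

   2.1. Choose \(\bar\eta_k\in[\eta_{\min},\eta_{\max}]\).

   2.2. Run GMRES from zero on \(F'(x_k)s=-F(x_k)\). Stop at the first iterate \(\bar s_k\) whose relative residual is at most \(\bar\eta_k\).

   2.3. Starting from \(t=1\), multiply \(t\) at most \(N_b\) times by factors in \([\theta_l,\theta_u]\), stopping if
   \[
   \|F(x_k+t\bar s_k)\|\le[1-\alpha t(1-\bar\eta_k)]\,\|F(x_k)\|. \tag{1}
   \]

   2.4. If (1) holds, put \(\Delta_k=t\bar s_k\) and go to step 2.6.

   2.5. (QCGB strategy.) Let \(\tilde g_k\) be the orthogonal projection of \(g_k\) onto the Krylov subspace of step 2.2. Put
   \[
   \Omega_k=\operatorname{span}\{\tilde g_k,\Delta_{k-1}\},\qquad d_k=\arg\min_{d\in\Omega_k}\|F(x_k)+F'(x_k)d\|.
   \]
   Starting from \(\Delta_k=d_k\), multiply \(\Delta_k\) by factors in \([\theta_l,\theta_u]\) until
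   \[
   f_2(x_k+\Delta_k)\le f_2(x_k)+\alpha g_k^T\Delta_k,\qquad g(x_k+\Delta_k)^T\Delta_k\ge\beta g_k^T\Delta_k. \tag{2}
   \]

   2.6. Put \(x_{k+1}=x_k+\Delta_k\).

The NGB method is obtained by removing the limit \(N_b\). A *run* is an execution with some admissible choice of forcing terms and factors. It *breaks down* if the next iterate cannot be determined.

Theorem 4.2 of [1] uses three assumptions:

**A1.** \(g\) is Lipschitz continuous on \(\{x: f_2(x)\le f_2(x_0)\}\).

**A2.** Every \(\bar s_k\) has relative residual at most \(\eta_{\max}\).

**A3.** The run is infinite and has a limit point \(x^*\) with \(F'(x^*)\) nonsingular.

It concludes that \(x_k\to x^*\) and \(F(x^*)=0\).

We shall only need the first GMRES step. Put \(q(x)=F'(x)F(x)\). If \(q(x_k)\neq0\), the relative residual after this step is the sine of the angle between \(F(x_k)\) and \(q(x_k)\). If this sine is at most \(\eta_{\min}\), then, with \(F\) and \(q\) evaluated at \(x_k\),
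\[
\bar s_k=-\frac{F^Tq}{\|q\|^2}F,\qquad \tilde g_k=\frac{F^Tq}{\|F\|^2}F\ne0, \tag{3}
\]
and hence
\[
\Omega_k=\operatorname{span}\{F(x_k),\Delta_{k-1}\}. \tag{4}
\]

In Sections 3 and 4 we assume \(\alpha<\frac12\) and consider QCGB steps that also satisfy
\[
g(x_k+\Delta_k)^T\Delta_k\ge\frac{\alpha}{400}\,g_k^T\Delta_k. \tag{5}
\]
Such a step may pass the minimizer on the line by any amount that (2) allows, but may fall only slightly short of it. Put \(\theta_*=1/(2-2\alpha)\). We shall prove that, on the example, each of the following rules yields (5) without breakdown.

**R1.** Arbitrary factors, if \(\theta_l\ge\theta_*\).

**R2.** Quadratic interpolation, if \(\theta_u\ge\theta_*\). The quadratic matches \(f_2\) and its slope at \(x_k\), and \(f_2\) at the rejected point. The factor giving its minimizer is clipped to \([\theta_l,\theta_u]\).

**R3.** Factors that lead to the exact minimizer on the line, the last factor being \(\theta_l\), if \(\theta_l<\theta_*\).

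For every choice of \(\theta_l\) and \(\theta_u\), either R1 or R3 is available.

## 3. Establishment of the example

Let \(n\ge3\), and define
\[
\delta=\frac{\sqrt\alpha}{10},\qquad \rho=1+\delta^2,\qquad \nu=\frac{\delta\,\eta_{\min}}4,\qquad \sigma=\frac{\nu\delta^2}{2000}.
\]
Note that \(\delta<0.1\). We write
\[
x=(u,\,1+r,\,z),\qquad z=(z_3,\dots,z_n)\in\mathbb R^{n-2}.
\]
Let \(\hat e=(1,0,\dots,0)\in\mathbb R^{n-2}\) and \(z'=z-z_3\hat e\). For \(0\le\gamma\le0.1\) and \(x\in N_{1/5}(e_2)\), put
\[
\bar\Phi_\gamma(x)=\nu\Big(\sigma ur,\ \big(r-\tfrac12\delta^2u^2\big)\hat e+10\sigma uz\Big)+\gamma\,(z_3,\,z')\in\mathbb R^{n-1},
\]
\[
\Phi_\gamma(x)=\Big(\sqrt{\|x\|^2-\|\bar\Phi_\gamma(x)\|^2},\ \bar\Phi_\gamma(x)\Big)\in\mathbb R^n.
\]
The first component exceeds \(\frac12\), so \(\Phi_\gamma\) is smooth. Clearly \(\|\Phi_\gamma(x)\|=\|x\|\). We also define a vector \(a\) and a nonsingular linear mapping \(C\) by
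\[
a=e_1+\nu e_3,\qquad C(u,r,z)=\big(u,\ \nu\sigma r,\ \nu(10\sigma z-\delta^2u\hat e)\big).
\]

**Proposition 3.1.** *We have \(\Phi_\gamma(e_2)=e_1\), and \(\Phi_\gamma'(e_2)\) maps*
\[
e_1\mapsto0,\qquad e_2\mapsto a,\qquad e_3\mapsto\gamma e_2,\qquad e_j\mapsto\gamma e_j\quad(j\ge4).
\]
*Moreover, \(\Phi_0''(e_2)(e_1,\cdot)=C\), and the derivative of \(\Phi_0'\Phi_0\) at \(e_2\) is \(C\).*

**Proof.** The first component of \(\Phi_\gamma\) is \(\|x\|+O(\|x-e_2\|^2)\). For \(\gamma=0\) it is \(\|x\|-\frac12\nu^2r^2+O(\|x-e_2\|^3)\). The formulas for \(\Phi_\gamma'\) and \(\Phi_0''\) follow by differentiation. The derivative of \(\Phi_0'\Phi_0\) at \(e_2\) is \(C+(ae_2^T)^2\), and \(e_2^Ta=0\). □

We now extend \(\Phi_\gamma\) to \(\mathbb R^n\) and provide a first step that leads to a point near \(e_2\). For a small \(\hat r>0\), let
\[
\hat x_1=(\sigma\hat r/\rho,\ 1+\hat r,\ 0),\qquad T=4/\eta_{\min}^2,\qquad \hat x_0=T\hat x_1,\qquad L=\|\hat x_0\|+2>6.
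\]
Let \(S=e_1e_2^T-e_2e_1^T\). Choose a smooth function \(\chi_0\), supported in \((L-3,L-1)\), such that
\[
\chi_0(\|\hat x_0\|)=0,\qquad \chi_0'(\|\hat x_0\|)\,\|S\hat x_0\|=(T-1)^{-1/2}.
\]
Choose a smooth \(\chi:\mathbb R^n\to[0,1]\) that equals one on \(N_{1/10}(e_2)\) and is supported in the interior of \(N_{1/5}(e_2)\). Define
\[
F(x)=\begin{cases}\|x\|\,\dfrac{\chi(x)\Phi_\gamma(x)+(1-\chi(x))x}{\|\chi(x)\Phi_\gamma(x)+(1-\chi(x))x\|},&x\in N_{1/5}(e_2),\\[3mm] \exp\big(\chi_0(\|x\|)S\big)\,x,&\text{otherwise.}\end{cases} \tag{6}
\]
The vectors \(\Phi_\gamma(x)\) and \(x\) have equal norms, and their first components show that they are not opposite. Thus the denominator is nonzero and \(F\) is smooth. We have \(\|F(x)\|=\|x\|\) everywhere, and \(F(x)=x\) near the origin and for \(\|x\|\ge L-1\). The numbers \(\gamma\) and \(\hat r\) will be fixed in the proof of Theorem 4.1.

**Proposition 3.2.** *The matrix \(F'(\hat x_0)\) is nonsingular. The first GMRES iterate at \(\hat x_0\) is \(\hat x_1-\hat x_0\). It has relative residual \(\eta_{\min}/2\), and \(\|F(\hat x_1)\|<\frac14\|F(\hat x_0)\|\).*

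**Proof.** We have \(F(\hat x_0)=\hat x_0\) and
\[
F'(\hat x_0)=I+\chi_0'(\|\hat x_0\|)\,S\hat x_0\hat x_0^T/\|\hat x_0\|.
\]
Since \(S\hat x_0\perp\hat x_0\), this matrix has determinant one. For the same reason, \(F^Tq=\|\hat x_0\|^2\) and \(\|q\|^2=\|\hat x_0\|^2T/(T-1)\) at \(\hat x_0\). Hence the iterate is \(-(1-1/T)\hat x_0\) and its relative residual is \(T^{-1/2}\). Finally, \(T>4\). □

## 4. Convergence to a non-stationary point

We treat \(F\) and its perturbations together. Let \(\mathcal G_\epsilon\) be the class of \(C^2\) mappings \(G:\mathbb R^n\to\mathbb R^n\) with the following properties:

**H1.** \(G\) is within \(\epsilon\) of \(\Phi_0\) in \(C^2(N_{1/10}(e_2))\).

**H2.** \(\frac12\|G(x)\|^2\) is within \(\epsilon\) of \(\frac12\|x\|^2\) in \(C^2(N_5(0))\), and \(\|G(x)\|\ge2\) for \(\|x\|\ge3\).

Throughout the lemmas, \(\epsilon\) is sufficiently small and \(q=G'G\). The constants in \(O(\cdot)\) and \(\asymp\) depend only on \(n\) and the parameters of Section 2. The symbol \(o(1)\) denotes a quantity that tends to zero with \(\epsilon\), uniformly over \(G\in\mathcal G_\epsilon\) and over the points and steps considered. We write \(o(r^j)\) for \(r^jo(1)\).

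**Lemma 4.1.** *Every \(G\in\mathcal G_\epsilon\) has a point \(x^*\) such that*
\[
q(x^*)=0,\qquad \|x^*-e_2\|\le2\|C^{-1}q(e_2)\|=O(\epsilon).
\]

**Proof.** By Proposition 3.1 and H1, the mapping \(x\mapsto x-C^{-1}q(x)\) has Lipschitz constant at most \(\frac12\) on a fixed small ball about \(e_2\). It moves \(e_2\) by \(O(\epsilon)\). The contraction principle gives the result. □

Let \(Q\) be the rotation through the smallest angle that takes \(e_1\) to \(G(x^*)/\|G(x^*)\|\). We replace \(G\) by
\[
x\mapsto Q^TG\big(x^*+Q(x-e_2)\big)/\|G(x^*)\|. \tag{7}
\]
Method 2.1 commutes with this rigid motion and scaling, both of which differ from the identity by \(O(\epsilon)\). In the new coordinates,
\[
x^*=e_2,\qquad G(e_2)=e_1,\qquad q(e_2)=0.
\]
Consequently, if \(0<r<\epsilon\) and \(\|x-e_2\|=O(r)\), then
\[
\begin{aligned}
G(x)&=e_1+ra+o(r),&\qquad G'(x)&=ae_2^T+o(1),\\
q(x)&=C(u,r,z)+o(r),& G''(x)&=\Phi_0''(e_2)+o(1).
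\end{aligned} \tag{8}
\]
At such a point, H2 shows that every step of length greater than \(3\) increases \(f_2\). For \(\|\Delta\|\le3\) it gives
\[
\begin{aligned}
f_2(x+\Delta)&=f_2(x)+g(x)^T\Delta+\big(\tfrac12+o(1)\big)\|\Delta\|^2,\\
g(x+\Delta)^T\Delta&=g(x)^T\Delta+(1+o(1))\|\Delta\|^2.
\end{aligned} \tag{9}
\]

The state of the method is a pair \((x,\Delta)\), formed by the current point and the previous step. Suppose that \(\operatorname{span}\{G(x),\Delta\}\) contains a vector \(p=(0,1,v)\), where \(v\in\mathbb R^{n-2}\). For \(r>0\) define
\[
U=\rho u-10\sigma z_3,\qquad c=\sigma\sqrt{r^2+100\|z'\|^2},\qquad X=|U|/c,
\]
\[
\xi=10\,(z/r-\nu u\hat e),\qquad \psi=v+\nu u\hat e-\xi.
\]
Here \(X\) measures the oscillation, \(\xi\) the direction of approach, and \(\psi\) the tilt of the search plane. We call the pair *trapped* if
\[
0<r<\epsilon,\quad |u|<1,\quad 1.4\,\delta<X<1.5/\delta,\quad \|\xi\|<\delta,\quad \|\psi\|<0.8\,\delta. \tag{10}
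\]
These inequalities give, in turn, that \(z\), \(c\), \(U\) and \(u\) are \(O(r)\). Thus (8) and (9) apply, and \(p\) is uniquely determined. Also \(10\|z\|\le(\delta+o(1))r\), so
\[
\sigma r\le c\le1.01\,\sigma r,\qquad |10\sigma z_3|\le(\delta+o(1))c,\qquad \|v\|\le2\delta. \tag{11}
\]

**Lemma 4.2.** *At a trapped pair, GMRES stops after one step and the QCGB strategy is invoked. Its search plane is \(\operatorname{span}\{G(x),p\}\).*

**Proof.** Put
\[
\zeta=10\sigma z_3-\delta^2u=(10\sigma z_3-\delta^2U)/\rho,\qquad \hat h=\sigma(0,\,r,\,10z')/c.
\]
The unit vector \(\hat h\) is orthogonal to \(e_1\) and \(e_3\), and \(u=U+\zeta\). By (8),
\[
q(x)=\zeta a+Ue_1+\nu c\,\hat h+o(r). \tag{12}
\]
From (10) and (11),
\[
|\zeta|\le0.3c,\qquad |u|=|U+10\sigma z_3|/\rho\ge0.39\,\delta c.
\]
The tangent of the angle between the lines spanned by \(G(x)\) and \(q(x)\) is therefore at most
\[
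\frac{\nu\sqrt{1.09}}{0.39\,\delta}+o(1)<\frac{3\nu}{\delta}<\eta_{\min}.
\]
Hence (3) and (4) hold. Since \(|G^Tq|\asymp\|q\|\asymp r\), we have \(\|\bar s\|\asymp1/r\). Every trial step in step 2.3 has length at least \(\theta_l^{N_b}\|\bar s\|>3\) and is rejected. □

**Lemma 4.3.** *At a trapped pair, the QCGB direction \(d\) is a descent direction with \(\|d\|\asymp1/r\). It is parallel to \(D=G(x)+\tau p\), where*
\[
\tfrac12\delta c\le\tau\operatorname{sgn}U\le\sigma r/\delta,\qquad g(x)^TD=U+c^2/U+o(r). \tag{13}
\]

**Proof.** Let \(Y=U/c\), and write \(d=t_1(G(x)-\zeta p)/c+t_2p\). By (8) and (12), the matrix \(G'(x)\) maps the two basis vectors to \(Ye_1+\nu\hat h+o(1)\) and \(a+o(1)\). Up to errors \(o(1)\) in their entries, the normal equations are
\[
\begin{pmatrix}Y^2+\nu^2&Y\\Y&1+\nu^2\end{pmatrix}\begin{pmatrix}t_1\\t_2\end{pmatrix}=-\begin{pmatrix}Y\\1\end{pmatrix}.
\]
The determinant is \(\nu^2(Y^2+1+\nu^2)\), and \(|Y|\asymp1\). Thus
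\[
(t_1,t_2)=-\frac{(Y,1)}{Y^2+1+\nu^2}+o(1).
\]
It follows that \(d=(t_1/c)D\), where \(\tau=c^2/U-\zeta+o(r)\) and \(D=e_1+O(r)\). Hence \(\|d\|\asymp1/r\) and
\[
g(x)^TD=G(x)^T\big(q(x)+\tau G'(x)p\big)=u+\tau+o(r)=U+c^2/U+o(r).
\]
As \(t_1\) and \(U\) have opposite signs, \(d\) is a descent direction. Finally,
\[
\frac{\tau\operatorname{sgn}U}{c}=\frac1X+\frac{\delta^2X}{\rho}-\frac{10\sigma z_3\operatorname{sgn}U}{\rho c}+o(1).
\]
By (10), (11) and \(1/X+\delta^2X\ge2\delta\), the right-hand side lies between \(\delta/\rho-o(1)\) and \(1/(1.4\delta)+2.5\delta+o(1)\). It therefore lies in \([\delta/2,\,0.75/\delta]\), which proves (13). □

Every trial step of the QCGB strategy can now be written as
\[
\Delta_+=sD,\qquad s=-\omega\,g(x)^TD,\qquad\omega>0.
\]

**Lemma 4.4.** *At a trapped pair, every step satisfying (2) and (5) has*
\[
1+\tfrac12\delta^2\le\rho\omega\le2-\delta^2. \tag{14}
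\]
*Each of the rules R1–R3 produces such a step.*

**Proof.** Trial steps longer than \(3\) are rejected. For the others, (9) gives
\[
\frac{f_2(x+\Delta_+)-f_2(x)}{g(x)^T\Delta_+}=1-(1+o(1))\frac\omega2,\qquad \frac{g(x+\Delta_+)^T\Delta_+}{g(x)^T\Delta_+}=1-(1+o(1))\omega.
\]
Since \(\alpha=100\delta^2\), conditions (2) and (5) imply
\[
1-\tfrac14\delta^2-o(1)\le\omega\le2-200\delta^2+o(1).
\]
This gives (14).

Call a trial *long* if \(\omega\ge1-\delta^2/8\). The first trial is long, and so is the successor of any trial of length greater than \(3\). A long trial of length at most \(3\) satisfies (5) and the second inequality in (2). If it is rejected, then \(\omega\ge2(1-\alpha)-o(1)\). Under R1 or R2, the next factor is at least \(\min\{\theta_*,(1-o(1))/\omega\}\), so the next trial is long as well. Since \(\omega\) decreases geometrically, a long trial is eventually accepted.

For R3, the minimizer on the line has \(\omega=1+o(1)\). It satisfies (2) and (5) because \(\alpha<\frac12\). It equals \(t_*d\) with \(t_*\asymp r^2\). The intervals \([\theta_l^j,\theta_u^j]\) cover all sufficiently small positive numbers, so \(t_*=\theta^j\theta_l\) for some \(j\) and some \(\theta\in[\theta_l,\theta_u]\). All earlier trials have \(\omega\ge(1-o(1))/\theta_l\), and they are rejected because \(1/\theta_l>2(1-\alpha)\). □

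The next lemma is the core of the proof. A subscript \(+\) marks quantities at the new pair.

**Lemma 4.5.** *Let \((x,\Delta)\) be trapped, and let \(\Delta_+\) satisfy (2) and (5). Then \((x+\Delta_+,\Delta_+)\) is trapped. Moreover, \(\|\Delta_+\|\asymp r\) and \(0<r-r_+\asymp r^2\).*

**Proof.** By (13) and (14), the numbers \(s\) and \(\tau\) have opposite signs, and \(|s|\asymp|\tau|\asymp r\). Thus
\[
\lambda=-\frac{s\tau}{r},\qquad \mu=-\frac{\nu\sigma rs}{\tau}
\]
are positive, and
\[
\lambda\asymp\mu\asymp r,\qquad \frac\lambda\mu=\frac{\tau^2}{\nu\sigma r^2}\le\frac{\sigma}{\nu\delta^2}=\frac1{2000}. \tag{15}
\]
Since \(D=e_1+ra+\tau p+o(r)\), the point \(x_+=x+sD\) has
\[
u_+=u+s+o(r),\qquad r_+=r-\lambda r+o(r^2),\qquad z_+=z+s(\nu r\hat e+\tau v)+o(r^2). \tag{16}
\]
This proves the last two assertions and the first two conditions in (10). We check the other three.

*(i) The oscillation.* Put \(w=\rho\omega\). By (13) and (16),
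\[
U_+=U-w(U+c^2/U)+o(r),\qquad c_+=c+O(r^2).
\]
Hence \(U_+\) and \(U\) have opposite signs, and
\[
X_+=(w-1)X+w/X+o(1).
\]
By (14),
\[
(w-1)X+w/X\ge2\sqrt{w(w-1)}\ge\sqrt2\,\delta.
\]
The left-hand side is convex in \(X\). At \(X=1.4\delta\) it is at most \(1.4\delta+2/(1.4\delta)<1.45/\delta\). At \(X=1.5/\delta\) it is at most
\[
(1-\delta^2)\frac{1.5}{\delta}+\frac{4\delta}3=\frac{1.5}\delta-\frac\delta6.
\]
All three margins are independent of \(\epsilon\). Therefore \(1.4\delta<X_+<1.5/\delta\).

The change of sign also controls the midpoint \(\bar u=u+s/2\). Indeed,
\[
\rho\bar u=\tfrac12(U+U_+)+10\sigma z_3+o(r),
\]
so \(|\bar u|\le(0.75/\delta+\delta+o(1))c\). By (11), the vector \(\phi=-\delta^2\bar u\,\hat e/(\sigma r)\) satisfies
\[
\|\phi\|\le0.78\,\delta. \tag{17}
\]

*(ii) The direction of approach.* From (16),
\[
z_+/r_+=z/r+\nu s\hat e-\lambda(v-z/r)+o(r).
\]
The term \(\nu s\hat e\) cancels in \(\xi_+\). Using \(10z/r=\xi+O(r)\) and \(v=\xi+\psi+O(r)\), we obtain
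\[
\xi_+=\xi-\lambda(9\xi+10\psi)+o(r). \tag{18}
\]
Since \(\lambda\asymp r\),
\[
\|\xi_+\|\le(1-9\lambda)\delta+8\lambda\delta+o(r)<\delta.
\]

*(iii) The search plane.* Taylor's formula and (8) give
\[
\begin{aligned}
G(x_+)&=G(x)+s\big(q(x)+\tau a\big)+\tfrac12s^2Ce_1+o(r^2)\\
&=G(x)+s\,C(\bar u,r,z)+s\tau a+o(r^2).
\end{aligned}
\]
The new plane \(\operatorname{span}\{G(x_+),D\}\) therefore contains
\[
\frac{D-G(x_+)}{\tau}=p-\frac s\tau\,C(\bar u,r,z)-sa+o(r).
\]
The three blocks of this vector are
\[
O(r),\qquad 1+\mu+o(r),\qquad v+\mu(10z/r+\phi)-\nu s\hat e+o(r).
\]
We remove the first block by subtracting a multiple of \(G(x_+)=e_1+O(r)\), which changes the other blocks by \(O(r^2)\). Dividing by the second block, we find a vector \((0,1,v_+)\) in the new plane, with
\[
v_+=v+\mu(10z/r-v+\phi)-\nu s\hat e+o(r).
\]
Now \(10z/r-v=-\psi+O(r)\). Together with (16) and (18), this yields
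\[
\psi_+=(1-\mu)\psi+\mu\phi+\lambda(9\xi+10\psi)+o(r).
\]
By (15) and (17),
\[
\|\psi_+\|\le0.8\delta-0.02\mu\delta+17\lambda\delta+o(r)\le0.8\delta-0.01\mu\delta+o(r)<0.8\delta.\qquad\square
\]

We can now prove the main result.

**Theorem 4.1.** *Let \(n\ge3\), and fix the parameters of Section 2 with \(\alpha<\frac12\). There exist a smooth mapping \(F\) with \(\|F(x)\|=\|x\|\) on \(\mathbb R^n\), numbers \(L,\epsilon_F>0\), and a nonempty open set \(\mathcal X\subset\mathbb R^n\) with the following property. Let \(G\) be any \(C^2\) mapping such that*
\[
\|G-F\|_{C^2(N_L(0))}\le\epsilon_F,\qquad \|G(x)\|\ge L-1\quad\text{for }\|x\|\ge L. \tag{19}
\]
*Then there is a point \(x^*\), depending only on \(G\), with*
\[
\|G(x^*)\|\ge\tfrac12,\qquad \|g(x^*)\|\ge\tfrac12,
\]
*such that every run of Method 2.1 for \(G\) that starts in \(\mathcal X\), does not break down, and satisfies (5) at its QCGB steps has these properties:*

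*(i) \(x_k\to x^*\), and both \(k\|x_k-x^*\|\) and \(k\|\Delta_k\|\) lie between positive constants for \(k\ge1\);*

*(ii) every \(G'(x_k)\) is nonsingular, GMRES always stops after one step, and A1 and A2 hold;*

*(iii) the angle between \(g_k\) and \(\Omega_k\) is at most \(0.3\sqrt\alpha\) for \(k\ge1\).*

*Under any of the rules R1–R3, no run from \(\mathcal X\) breaks down, and (5) holds.*

**Proof.** Fix \(\epsilon\) so that the preceding lemmas apply. Next fix \(\gamma>0\) so that \(\Phi_\gamma\) is within \(\epsilon/2\) of \(\Phi_0\) in \(C^2(N_{1/10}(e_2))\), and let \(F\) be given by (6). By Proposition 3.1, the transformation (7) for \(F\) is the identity. The pair \((\hat x_1,\hat x_1-\hat x_0)\) has \(X=1\) and \(\xi,\psi=O(\hat r)\). It is therefore trapped when \(\hat r\) is small.

If \(\epsilon_F\) is small, then (19) implies \(G\in\mathcal G_\epsilon\). By Lemma 4.1, the transformation (7) tends to the identity as \(\epsilon_F\to0\). The inequalities (10) are strict and involve continuous functions of the data. Hence Proposition 3.2 provides \(\epsilon_F\) and a neighborhood \(\mathcal X\) of \(\hat x_0\) such that, for \(x_0\in\mathcal X\):

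- \(G'(x_0)\) is nonsingular and \(\|G(x_0)\|<L-1\);
- GMRES stops after one step, and (1) holds with \(t=1\);
- the pair \((x_1,\Delta_0)\) is trapped, with \(\hat r/2\le r_1\le2\hat r\).

By Lemmas 4.2–4.5, all later pairs are trapped, and the assertion about R1–R3 holds. Lemma 4.5 also gives \(1/r_{k+1}-1/r_k\asymp1\). Since \(\|x_k-x^*\|\asymp\|\Delta_k\|\asymp r_k\), this proves (i).

In the coordinates (7), we have \(g=e_2+o(1)\) at \(x^*\) and at all \(x_k\) with \(k\ge1\). The scaling in (7) is \(1+O(\epsilon)\), so the bounds at \(x^*\) hold. Assertion (iii) follows because \(\Omega_k\) contains \((0,1,v_k)\) with \(\|v_k\|\le2\delta\).

The level set of \(x_0\) lies in \(N_L(0)\), so A1 holds. Lemma 4.2 gives A2 and the statement about GMRES.

It remains to prove nonsingularity for \(k\ge1\). Put \(\ell=e_1-e_3/\nu\). By (12), \(\ell^Tq=U+o(r)\), so \(|\ell^Tq|/\|q\|\) is bounded away from zero on trapped pairs. By Proposition 3.1, the last \(n-1\) columns of \(F'(e_2)\) form a basis of \(\ell^\perp\). Thus
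\[
\det\big[\,q(x)/\|q(x)\|,\ Me_2,\dots,Me_n\big]\ne0
\]
for all trapped pairs and all matrices \(M\) in a neighborhood of \(F'(e_2)\). This neighborhood is independent of \(\hat r\) and \(G\). Since \(\|x_k-x^*\|=O(\hat r)\), choosing first \(\hat r\) and then \(\epsilon_F\) small places every \(G'(x_k)\) in it. For \(M=G'(x_k)\) and \(x=x_k\), all \(n\) columns belong to the range of \(M\). Hence \(M\) is nonsingular. □

**Remark 4.1.** The class (19) contains polynomial mappings. Let \(P\) be a sufficiently close polynomial approximation of \(F\) in \(C^2(N_{3L}(0))\), and put
\[
G(x)=P(x)+\big(\|x\|/(2L)\big)^{2N}x.
\]
As \(N\to\infty\), the added term tends to zero in \(C^2(N_L(0))\) and dominates \(P\) outside \(N_{3L}(0)\). In between, \(\|P(x)-x\|\le1\) gives \(\|G(x)\|\ge L-1\).

**Remark 4.2.** With exact line searches, \(g_k^T\Delta_{k-1}=0\) for \(k\ge2\). The normal equations then give \(G'(x_k)d_k\perp G'(x_k)\Delta_{k-1}\). From that point on, the iterates follow the nonlinear Orthomin(1) recurrence, which Chronopoulos [6] analyzed for positive definite Jacobian matrices.

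## 5. Comparison with the NGB method

We now allow all the parameters of Section 2 and drop condition (5). The auxiliary notation of Sections 3 and 4 is no longer in force.

**Theorem 5.1.** *Let \(n\ge2\) and \(0<\varrho<1\), and fix the parameters of Section 2. There exist a smooth mapping \(F\) and an open subset \(\Sigma\) of the unit sphere, of normalized measure at least \(\varrho\), such that:*

*(i) \(f_2\) has compact level sets, its only stationary point is the solution \(0\), and \(F'(0)=I\);*

*(ii) GMRES stops after one step at every \(x\ne0\), and NGB converges to \(0\) from every initial guess;*

*(iii) if \(\|x_0\|\ge3/(1-\alpha)\) and \(x_0/\|x_0\|\in\Sigma\), then every run of NGQCGB either breaks down in step 2.5 or converges to a point where \(g\ne0\).*

*In (iii), the Jacobian matrix is nonsingular at every iterate, and there is no breakdown if all factors used in step 2.5 are at least \(\frac12\).*

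**Proof.** Put \(\kappa=\theta_l^{N_b}/10\). Choose a smooth function \(h\) on \([0,\infty)\), with \(h'>0\), such that
\[
h(R)=R\ \text{ near }0,\qquad h(R)=1+\kappa(R-1)\ \text{ on }[\tfrac34,\tfrac54],\qquad h(R)=R-1\ \text{ for }R\ge3.
\]
Fix \(b\in(\varrho/2,\frac12)\). Let \(\chi_1\) be a smooth cutoff that equals one on \([\frac78,\frac98]\) and is supported in \((\frac34,\frac54)\). Let \(\chi_2\) be a smooth cutoff that equals one on \([-b,b]\) and is supported in \((-\frac12,\frac12)\). Put \(\epsilon=\pi/N\), where \(N\) is a large integer. The constants in \(O(\cdot)\) do not depend on \(N\).

Write \(x=R(\cos\varphi\,e_1+\sin\varphi\,y)\), where \(y\perp e_1\) is a unit vector and \(0\le\varphi\le\pi\). If \(u=\varphi-j\epsilon\) satisfies \(|u|\le\epsilon/2\) for some \(1\le j<N\), set
\[
\vartheta=\chi_1(R)\,\chi_2(u/\epsilon)\,\big[\epsilon(u^2/8+1-R)-u\big].
\]
Elsewhere set \(\vartheta=0\). Define
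\[
F(x)=h(R)(\cos\Psi\,e_1+\sin\Psi\,y),\qquad\Psi=\varphi+\vartheta.
\]
This mapping is smooth, because \(\vartheta\) vanishes near the axis. Since \(\|F(x)\|=h(\|x\|)\), assertion (i) holds.

Let \(\Sigma\) be the set of directions with \(0<|u|<b\epsilon\) for some \(j\). The polar angle \(\varphi\) has a continuous density on the sphere, so the measure of \(\Sigma\) tends to \(2b>\varrho\) as \(N\to\infty\).

Each plane \(\Pi=\operatorname{span}\{e_1,y\}\) is invariant under \(F\). Let \(e_R,e_\varphi\) be its polar frame at \(x\). In this frame and the polar frame at \(F(x)\),
\[
F'(x)|_\Pi=\begin{pmatrix}h'&0\\h\Psi_R&h\Psi_\varphi/R\end{pmatrix}. \tag{20}
\]
Off the axis, \(F'(x)\) acts on \(\Pi^\perp\) as multiplication by \(h\sin\Psi/(R\sin\varphi)\).

We have \(\vartheta,\Psi_R=O(\epsilon)\) and \(\Psi_\varphi=O(1)\). Applying (20) to \(F=h(\cos\vartheta\,e_R+\sin\vartheta\,e_\varphi)\) gives \(q=h'F+O(\epsilon)\|F\|\). The function \(h'\) lies between positive constants. Hence, for large \(N\), GMRES stops after one step everywhere, and
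\[
\bar s=-(1+O(\epsilon))F/h'. \tag{21}
\]
On any level set, (21) and Taylor's formula give a constant \(K\) such that
\[
\|F(x+t\bar s)\|\le\big[1-t(1-\bar\eta)+Kt^2\big]\|F(x)\|,\qquad0\le t\le1.
\]
Thus (1) holds whenever \(Kt\le(1-\alpha)(1-\eta_{\max})\). The values of \(t\) accepted by NGB are therefore bounded away from zero, and its residuals decrease geometrically. This proves (ii).

For \(x_0\) as in (iii), the first GMRES step leads to \(x_1=x_0/\|x_0\|\). It is accepted because \(1<(1-\alpha)(\|x_0\|-1)\). We prove by induction that, for \(k\ge1\) and until a breakdown,
\[
x_k\in\Pi,\qquad \tfrac78<R_k\le1,\qquad0<|u_k|<b\epsilon,\qquad\Omega_k=\Pi. \tag{22}
\]
For \(k=1\), the step \(\Delta_0\) is radial, while \(F(x_1)\) makes the small nonzero angle \(\epsilon u_1^2/8-u_1\) with the radial direction. So (22) follows from (4).

Assume (22) and omit the index \(k\). By (21), \(\|\bar s\|\ge1/(2\kappa)\). All trial steps in step 2.3 have length at least \(5\) and are rejected. Since \(\Psi_R=-\epsilon\), \(\Psi_\varphi=\epsilon u/4\) and \(0<\Psi<\pi\), the matrix \(F'(x)\) is nonsingular. As \(\Omega=\Pi\), the QCGB direction is the exact Newton step. By (20),
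\[
d=-\frac{4Rh}{\kappa u}D,\qquad D=e_\varphi+\frac u{4R}e_R.
\]
Write a trial step as \(\Delta=-\omega uD/4\), with \(\omega>0\). Then
\[
R_+^2=R^2-\frac{u^2}{16}\,\omega\big(2-\omega\|D\|^2\big). \tag{23}
\]
Trials with \(\omega>2\), including the first, are rejected. Since \(f_2\) is a smooth function of \(R^2\) with positive derivative near \(R=1\), we obtain for \(0<\omega\le2\)
\[
\frac{f_2(x+\Delta)-f_2(x)}{g(x)^T\Delta}=1-\frac\omega2+O(\epsilon^2),\qquad \frac{g(x+\Delta)^T\Delta}{g(x)^T\Delta}=1-\omega+O(\epsilon^2).
\]
Thus (2) implies \((1-\beta)/2\le\omega\le2\). Conversely, (2) holds on an interval with endpoints \(1-\beta+O(\epsilon^2)\) and \(2(1-\alpha)+O(\epsilon^2)\). Their ratio exceeds \(2\), so backtracking with factors at least \(\frac12\) cannot miss this interval.

An accepted step changes the polar angle according to
\[
u_+=u-\arctan\frac{\omega u/4}{R-\omega u^2/(16R)}=u\Big[1-\big(1+O(\epsilon^2)\big)\frac{\omega}{4R}\Big].
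\]
Consequently,
\[
\frac13\le\frac{u_+}u\le1-\frac{1-\beta}9.
\]
Summing (23) over the steps taken so far gives \(0\le1-R_+^2=O(\epsilon^2)\), uniformly in \(k\). The new step is within an angle \(O(\epsilon)\) of \(\pm e_\varphi\), and \(F(x_+)\) is within an angle \(O(\epsilon)\) of \(e_R\). These two vectors span \(\Pi\), which completes the induction.

If the run is infinite, then \(u_k\to0\) and \(R_k\) decreases to a limit \(R_\infty\ge\frac78\). Hence \(x_k\) converges, and \(\|g\|=\kappa h(R_\infty)>0\) at the limit. □

In this example the previous step restores the nearly singular Newton direction, which the early termination of GMRES had discarded. The convergence argument uses only (2). A line search that always finds a step satisfying (2) therefore removes the breakdowns but not the failure.

## 6. Conclusions

The nonsingularity assumption in the convergence theorem of [1] cannot be dropped in exchange for the weaker conclusion \(\liminf\|g_k\|=0\). For the line searches of Theorem 4.1 and forcing terms bounded away from zero, that conclusion fails on an open set of mappings and initial guesses in every dimension \(n\ge3\). It fails even for the merit function \(\frac12\|x\|^2\). Thus conditioning hypotheses such as those in [1,3] cannot, for this method, be replaced by genericity. Nor does stagnation of the residual, the failure test F3 of [1], necessarily indicate a local minimizer. By Theorem 5.1, the safeguard can also destroy the global convergence of NGB.

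Two cases remain open. First, the experiments in [1] use \(\alpha=10^{-4}\) and \([\theta_l,\theta_u]=[0.1,0.5]\), so that \(\theta_*\approx0.50005>\theta_u\). For these values, Theorem 4.1 covers exact line searches and all other choices satisfying (5), but it does not cover plain halving or clipped interpolation. Theorem 5.1 covers these rules, without a claim of stability. Second, both examples use one GMRES step per iteration. We do not know whether a stable failure occurs in every dimension when GMRES takes a prescribed larger number of steps.
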